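\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lo}{\underline{E}}
\newcommand{\up}{\overline{E}}
\begin{document}

\title{The Rate of Channel Polarization under Stationary Gaussian Noise and under Strongly Mixing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the standard polar transform of length $L$ polarizes an additive channel with uniform binary inputs when the noise has memory. For every stationary Gaussian noise, with no condition on its spectrum, a fraction of the subchannels equal to the information rate becomes noiseless. Their Bhattacharyya parameters decay at least exponentially in the row weight, as they do without memory. For stationary noise whose strong mixing coefficients decay at least polynomially, we give an explicit lower bound on the exponent, and first-order Markov noises for which it is tight within a factor $O(\log L)$. For coefficients $\exp(-ct^\gamma)$ this factor is bounded in probability, and the worst case changes at $\gamma=1/2$. Above this value the memoryless second-order rate is achieved, at it the normal fluctuation becomes half-normal, and below it the exponent has order $L^\gamma$. In particular, first-order Student noise polarizes at the memoryless rate.
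\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{olar} codes \cite{A} turn $L=2^l$ uses of a binary-input channel into $L$ subchannels, most of which are nearly noiseless or nearly useless. The error probability of successive cancellation (SC) decoding is governed by the Bhattacharyya parameters $Z$ of the good subchannels. Without memory, $Z$ is roughly $2^{-\sqrt L}$ \cite{AT}. More precisely, $\log(-\log Z)$ is asymptotically normal on the good subchannels, with mean $l/2$ and variance $l/4$ \cite{HMTU}.

Physical noise is seldom memoryless. Background noise may be colored or long-range dependent, and impulsive noise arrives in bursts. The two halves of a block are then dependent, and the squaring of $Z$ on which the memoryless analysis rests is lost.

Polarization with memory was first proved by \c{S}a\c{s}o\u{g}lu \cite{S}. \c{S}a\c{s}o\u{g}lu and Tal \cite{ST} obtained $Z\le2^{-L^\beta}$, for all $\beta<1/2$, on the good subchannels of $\psi$-mixing processes with $\psi_0<\infty$. Shuval and Tal \cite{ShT} proved the counterpart for the bad subchannels of finite-state processes. For such processes a modified construction has a polynomial gap to capacity \cite{GNS}. Countable-state erasure channels are treated in \cite{MSJ} through finite-state truncations, with $L\to\infty$ taken before the truncation is removed. The condition $\psi_0<\infty$ requires $\PP(A\cap B)\le\psi_0\PP(A)\PP(B)$ for all past events $A$ and future events $B$. It fails for every colored Gaussian noise and for first-order Student noise, as the events $\{|N_0|>x\}$ and $\{|N_t|>x\}$ show for a suitable lag $t$ and large $x$.

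The closest work is that of Qi and Wang \cite{QW}, who consider real-valued Markov noise of finite order. Their rate theorem \cite[Theorem 3]{QW} places $Z$ between a negative power of $L$ and an exponential in $-\sqrt L$. They argue that there is no slowdown when the past only shifts the mean of the next sample, as in Gauss--Markov noise, and that there is a slowdown for models such as Student noise. We strengthen this theorem as follows.
\begin{itemize}
\item \textbf{Theoretical aspects:} Theorem \ref{th:gauss} achieves the memoryless rate for every stationary Gaussian noise. The noise need not be Markov, mixing or even ergodic. Theorem \ref{th:mix} covers all stationary noise that is strongly mixing at a polynomial or faster rate. It determines the worst-case exponent of a good subchannel within a factor $O(\log L)$. For mixing rates $\exp(-ct^\gamma)$ the factor is bounded in probability, and there is a transition at $\gamma=1/2$.
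\item \textbf{Practical insights:} Stationary Gaussian noise and first-order Student noise require no interleaver or guard band. At each rate below the information rate, SC decoding with known noise law asymptotically achieves the error bound of \cite{HMTU}, including its second-order term. Slowly decaying burst lengths, in contrast, can force a slowdown.
\end{itemize}

Several tools are borrowed. Weak polarization is a preliminary step here, and Lemma \ref{le:weak} adapts the argument of \cite{ST}. Starting from an already reliable subchannel is the strategy of \cite{AT}. Lemma \ref{le:dec} is a blowing-up argument in the spirit of \cite{M}, and our union bound for min-sum decoding follows \cite{W}. Deleting a Cantor-like set from a mixing sequence is a device of \cite{MPR}. Related guard bands are transmitted in \cite{TPFV}, whereas our gaps occur only in the analysis.

Section II fixes the model. Section III proves the convergence results that we need, and Section IV gives the rate theorems. Section V discusses extensions, and Section VI concludes. The longer proofs are in the appendices.

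\emph{Notations:} $\log$ has base 2 and $\ln$ has base $e$. We write $x_J=(x_t)_{t\in J}$, $|\cdot|$ for the Euclidean norm, $h_2$ for the binary entropy function, and $Q$ for the standard normal tail function. The letters $c,K$ denote positive constants that may change between statements.

\section{Preliminaries}
\subsection{Polar codes and settings}
Let $X_t$, $t\in\mathbb Z$, be independent uniform bits, and let $S_t=(-1)^{X_t}$. The channel is
\begin{equation}
Y_t=aS_t+N_t,\qquad a>0,
\end{equation}
where $N$ is a real, strictly stationary process independent of $X$. Its strong mixing coefficients are
\[
\alpha(t)=\sup\{|\PP(A\cap B)-\PP(A)\PP(B)|:A\in\sigma(N_u,u\le0),\ B\in\sigma(N_u,u\ge t)\},
\]
and $N$ is \emph{strongly mixing} if $\alpha(t)\to0$.

For a bit $U$ and an observation $O$, put $Z(U|O)=2\E\sqrt{p(1-p)}$, where $p=\PP(U=1|O)$. Further observations cannot increase $Z$. If $P_e$ is the least error probability in guessing $U$ from $O$, then
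\begin{equation}\label{eq:Z}
2P_e\le Z\le2\sqrt{P_e},\qquad Z^2\le H(U|O)\le Z;
\end{equation}
see \cite[Section III]{ShT}.

Let $B_1,B_2,\dots$ be independent uniform bits, called the \emph{path}, and let $i_k=1+\sum_{j\le k}B_j2^{k-j}$. The symbols $\Pr$, $\E_B$ and ``a.s.'' refer to the path, while $\PP$ and $\E$ refer to the channel.

A \emph{block of level $k$} is an integer interval $J=((b-1)2^k,b2^k]$. Apply the transform of \cite{A}, including bit reversal, to $X_J$. Let $U_J$ be bit number $i_k$ of the result, and let $\Pi_J$ be the preceding bits. If $J'$ and $J''$ are the left and right halves of $J$, then
\begin{equation}\label{eq:rec}
\begin{aligned}
B_k=0:&\quad U_J=U_{J'}\oplus U_{J''},&\quad\Pi_J&\equiv(\Pi_{J'},\Pi_{J''}),\\
B_k=1:&\quad U_J=U_{J''},&\quad\Pi_J&\equiv(\Pi_{J'},\Pi_{J''},U_{J'}\oplus U_{J''}),
\end{aligned}
\end{equation}
where $\equiv$ means that each side determines the other. For $J=[1,L]$ and $L=2^l$, set
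\[
H_l=H(U_J|\Pi_J,Y_J),\qquad I_l=1-H_l,\qquad Z_l=Z(U_J|\Pi_J,Y_J).
\]
These are the parameters of a uniformly chosen subchannel. Define also
\[
C=\lim_{l\to\infty}\frac1LI(X_1^L;Y_1^L),\qquad \cG=\{Z_l\to0\},\qquad w_l=\sum_{j\le l}B_j,\qquad d_l=2^{w_l}.
\]
The information rate $C$ exists by Lemma \ref{le:weak} below. The number $d_l$ is the weight of row $i_l$ of the generator matrix. Finally, let $k_s$ be the position of the $s$-th one of the path, let $k_0=0$, and put
\[
\theta_s=\sum_{j>k_s}2^s/d_j .
\]

\begin{definition}
Start from $[1,L]$ and descend to level $k\le l$. From each retained block of level $j>k$, retain both halves if $B_j=1$, and one freely chosen half if $B_j=0$. The resulting family of $d_l/d_k$ blocks of level $k$ is a \emph{$k$-selection}.
\end{definition}

\begin{lemma}\label{le:sel}
(a) Assign numbers $v_J$ to the blocks of level $k$. At each level $j>k$, set $v_J=\min(v_{J'},v_{J''})$ if $B_j=0$, and $v_J=v_{J'}+v_{J''}$ if $B_j=1$. Then $v_{[1,L]}$ is the least sum of the assigned numbers over a $k$-selection.

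(b) There are at most $2^{\theta_sd_l/2^s}$ different $k_s$-selections.

(c) Almost surely, $\liminf_s\theta_s<\infty$ and $\theta_s/s\to0$.
\end{lemma}
\begin{IEEEproof}
Part (a) follows by induction on $l$. For (b), at most $d_l/d_j$ binary choices are made at level $j$. For (c), the bits after the stopping time $k_s$ are again independent and uniform. All $\theta_s$ therefore have the same law, with mean $\sum_{j\ge1}(3/4)^j=3$. Fatou's lemma gives the first claim and the Borel--Cantelli lemma gives the second.
\end{IEEEproof}

\subsection{Main problems}
We say that the channel \emph{polarizes} if $Z_l$ converges a.s.\ to $0$ or $1$ and $\Pr(\cG)=C$. It \emph{achieves the memoryless rate} if, in addition,
\begin{equation}\label{eq:goal}
\liminf_{l\to\infty}\frac{-\ln Z_l}{d_l}>0\quad\text{a.s.\ on }\cG.
\end{equation}
Since $w_l/l\to1/2$, this is stronger than having $Z_l\le2^{-L^\beta}$ eventually on $\cG$ for all $\beta<1/2$. We ask which noises satisfy \eqref{eq:goal}, and what replaces $d_l$ when it fails.

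\section{Convergence of $\{I_l\}$}
The first lemma applies to any output process that is jointly stationary with $X$. For a measurable $[0,1]$-valued function $g$ of $m$ input-output pairs, let $g_b$ be its value on the positions $((b-1)m,bm]$.

\begin{lemma}\label{le:weak}
$I_l$ converges a.s.\ and in $L^1$ to a limit $I_\infty$, and $I(X_1^L;Y_1^L)/L$ increases with $l$ to $C=\E_BI_\infty$. The channel polarizes if
\begin{equation}\label{eq:var}
\lim_{T\to\infty}\ \limsup_{m\to\infty}\ \sup_g\ \Var\Big(\frac1T\sum_{b=1}^Tg_b\Big)=0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $(U',O')$ and $(U'',O'')$ be the pairs $(U_J,(\Pi_J,Y_J))$ of the first two blocks of level $l$. By \eqref{eq:rec}, $H_{l+1}$ is equally likely to be $H^-=H(U'\oplus U''|O',O'')$ or $H^+=H(U''|O',O'',U'\oplus U'')$. Moreover,
\begin{equation}\label{eq:def}
2H_l-H^--H^+=\E\,D\big(P_{U'U''|O'O''}\,\big\|\,P_{U'|O'}\times P_{U''|O''}\big)\ge0 .
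\end{equation}
Thus $H_l$ is a bounded supermartingale. The chain rule gives $\E_BI_l=I(X_1^L;Y_1^L)/L$, and the first assertion follows.

Convergence in $L^1$ implies $\E_B|H^\pm-H_l|\to0$, so \eqref{eq:def} tends to zero in mean. Put $p=\PP(U'=1|O')$, $q=\PP(U''=1|O'')$ and $p*q=p+q-2pq$. Pinsker's inequality and the uniform continuity of $h_2$ give $\E_B|H^--\E h_2(p*q)|\to0$. Hence $\E_B\E\,\Psi(p,q)\to0$, where
\[
\Psi(p,q)=h_2(p*q)-\tfrac12\big(h_2(p)+h_2(q)\big).
\]
Because $|1-2(p*q)|=|1-2p||1-2q|$, the continuous function $\Psi$ is nonnegative and vanishes only if $h_2(p)=h_2(q)\in\{0,1\}$.

Now $g_1=h_2(p)$ and $g_2=h_2(q)$ are the values of one function $g$ on two adjacent blocks. By compactness of $[0,1]^2$,
\[
\E_B\E\big[\,|g_1-g_2|+g_1(1-g_1)\big]\to0.
\]
Let $\bar g=T^{-1}\sum_{b\le T}g_b$. Stationarity gives $\E|\bar g-g_1|\le T\E|g_1-g_2|$. Since $\E g_1=H_l$,
\[
H_l(1-H_l)=\E[g_1(1-g_1)]+\Var g_1\le\E[g_1(1-g_1)]+\Var\bar g+4T\E|g_1-g_2|.
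\]
Apply $\E_B$, let $l\to\infty$, and then let $T\to\infty$. By \eqref{eq:var}, $I_\infty\in\{0,1\}$ a.s., and \eqref{eq:Z} transfers this to $Z_l$.
\end{IEEEproof}

\textbf{Remark 1:} For first-order Markov noise with finite differential entropies, the chain rule gives
\[
I(X_1^L;Y_1^L)=L\,I(X_1;Y_1)+(L-1)I(N_0;N_1)-\sum_{j=1}^{L-1}I(Y_0;Y_1^j).
\]
Hence $C=I(X_1;Y_1)+I(N_0;N_1)-I(Y_0;Y_1^\infty)$. The expression in \cite[Theorem 1]{QW} has a further term $-\frac12I(Y_0;Y_1)$, which should be omitted. We use only the definition of $C$.

\begin{lemma}\label{le:cov}
Let $J',J''$ be disjoint. Let $\xi'\in[0,M]$ be a function of $X_{J'}$ and $(N_u)_{u\le t}$, and let $\xi''\in[0,M]$ be a function of $X_{J''}$ and $(N_u)_{u\ge t+n}$. Then $|\Cov(\xi',\xi'')|\le M^2\alpha(n)$. Consequently, the channel polarizes if $N$ is strongly mixing.
\end{lemma}
\begin{IEEEproof}
The two variables are independent given $N$, so averaging out the inputs does not change their covariance. After doing so, write each as $\int_0^M\mathbf 1\{\xi>x\}\,dx$ and use the definition of $\alpha$. It follows that the variance in \eqref{eq:var} is at most $3/T+\alpha(m)$.
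\end{IEEEproof}

Gaussian noise need not be mixing. We handle it through an auxiliary receiver that suppresses the strongly correlated part of the noise. For the rest of this section $N$ is Gaussian and, without loss of generality, centered. Its spectral measure on $\mathbb R/\mathbb Z$ is $\mu=f\,d\omega+\mu_{\rm s}$, with $\mu_{\rm s}$ singular. Its covariance matrix on a finite interval $\Lambda$ is $\Sigma_\Lambda$.

\begin{definition}
Fix $\tau\in(0,1)$. Let $\eta,\eta'$ be standard white Gaussian sequences, independent of each other and of $(X,N)$. The \emph{filtered output} on $\Lambda$ is
\[
\tilde Y^\Lambda=A_\Lambda(Y_\Lambda+\tau\eta_\Lambda)+\tau\eta'_\Lambda,\qquad A_\Lambda=(\mathrm{Id}+\tau\Sigma_\Lambda)^{-1}.
\]
\end{definition}

For small $\tau$ this receiver loses little information.

\begin{lemma}\label{le:lim}
There is a process $Y^\tau$, jointly stationary with $X$, with the following properties.

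(a) For intervals $J$ of a fixed length, the total variation distance between the laws of $(X_J,\tilde Y^\Lambda_J)$ and $(X_J,Y^\tau_J)$ tends to zero as $\operatorname{dist}(J,\mathbb Z\setminus\Lambda)\to\infty$.

(b) The information rate $C_\tau$ of $(X,Y^\tau)$ satisfies $\liminf_{\tau\to0}C_\tau\ge C$.
\end{lemma}
\begin{IEEEproof}
Let $F$ be a symmetric Lebesgue-null set carrying $\mu_{\rm s}$. Put $\mu_\tau=d\omega+\tau\mu$ and $h=\mathbf 1_{F^c}/(1+\tau f)$, so that $h\,d\mu_\tau=d\omega$. Let $e_t(\omega)=e^{2\pi it\omega}$ and $v_t=\sum_{u\in\Lambda}A_\Lambda(t,u)e_u$. For $t,u\in\Lambda$, the inner products in $L^2(\mu_\tau)$ satisfy
\[
\langle v_t,e_u\rangle=\mathbf 1\{t=u\}=\langle he_t,e_u\rangle .
\]
So $v_t$ is the orthogonal projection of $he_t$ onto the span of $\{e_u:u\in\Lambda\}$. Trigonometric polynomials are dense, and the projection error depends only on $\Lambda-t$. It therefore tends to zero as $\operatorname{dist}(t,\mathbb Z\setminus\Lambda)\to\infty$.

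The process $Y+\tau\eta$ has spectral measure $(a^2+\tau^2)d\omega+\mu$, which is at most a constant times $\mu_\tau$. Hence $(A_\Lambda(Y+\tau\eta)_\Lambda)_t$ converges in mean square to the output at time $t$ of the filter with frequency response $h$ applied to $Y+\tau\eta$. Define $Y^\tau_t$ as this output plus $\tau\eta'_t$. Conditioning on $(X,N,\eta)$ bounds the distance in (a) by $\E|\tilde Y^\Lambda_J-Y^\tau_J|/\tau$. This proves (a).

As $\tau\to0$, $h\to\mathbf 1_{F^c}$ boundedly. Thus $Y^\tau_t\to aS_t+N^{\rm ac}_t$ in mean square, where $N^{\rm ac}$ is $N$ filtered by $\mathbf 1_{F^c}$. The jointly Gaussian processes $N^{\rm ac}$ and $N-N^{\rm ac}$ are uncorrelated, hence independent. So $Y$ is a degraded version of $aS+N^{\rm ac}$. Mutual information is lower semicontinuous under weak convergence \cite{P}. With the monotonicity in Lemma \ref{le:weak}, this gives, for every $L=2^l$,
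\[
\liminf_{\tau\to0}C_\tau\ge\frac1LI\big(X_1^L;(aS+N^{\rm ac})_1^L\big)\ge\frac1LI(X_1^L;Y_1^L).
\]
Letting $l\to\infty$ proves (b).
\end{IEEEproof}

The filter creates interference between distant input symbols. The noise $\eta$ is added before the filter so that this interference can be controlled together with $N$.

\begin{lemma}\label{le:dec}
There are $c,K>0$, depending only on $a$ and $\tau$, such that the following hold for all $\Lambda$ and all disjoint sets $J_1,\dots,J_T\subset\Lambda$.

(a) If $g_b\in[0,1]$ is a function of $(X_{J_b},\tilde Y^\Lambda_{J_b})$, then $\Var\sum_bg_b\le KT$.

(b) If each event $\mathcal E_b$ is determined by $(X_{J_b},\tilde Y^\Lambda_{J_b})$ and $\PP(\mathcal E_b)\le\epsilon\le1/16$, then $\PP(\bigcap_b\mathcal E_b)\le3\epsilon^{cT}$.
\end{lemma}
\begin{IEEEproof}
Represent $N_\Lambda$ as $\Sigma_\Lambda^{1/2}\zeta$ with $\zeta$ standard Gaussian. Put $V=aS_\Lambda+\tau\eta_\Lambda$ and $\Xi=(V,\zeta)$. A Gaussian law convolved with a compactly supported law on $\mathbb R$ satisfies a logarithmic Sobolev inequality \cite{Zi}. Such inequalities pass to products with the same constant, and they imply the Poincar\'e inequality and Gaussian concentration \cite[Chapter 5]{L}. The coordinates of $\Xi$ are independent. Hence there is $K_1=K_1(a,\tau)$ such that
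\begin{equation}\label{eq:conc}
\Var\Phi(\Xi)\le K_1,\qquad \PP\big(\operatorname{dist}(\Xi,\mathcal A)\ge r\big)\le2e^{-r^2/K_1}
\end{equation}
for every $1$-Lipschitz $\Phi$ and every $\mathcal A$ with $\PP(\Xi\in\mathcal A)\ge1/2$.

Given $\Xi=\xi=(v,z)$, all the variables $S_t$ and $\tilde Y^\Lambda_t$ are independent. The law of $S_t$ is proportional to $e^{su_t}$, $s=\pm1$, with $u_t=av_t/\tau^2$. The variable $\tilde Y_t^\Lambda$ is normal with variance $\tau^2$ and mean $m_t$, where $m=A_\Lambda v+A_\Lambda\Sigma_\Lambda^{1/2}z$. Whatever the spectrum is,
\[
\|A_\Lambda\|\le1,\qquad\|A_\Lambda\Sigma_\Lambda^{1/2}\|\le\sup_{x\ge0}\frac{\sqrt x}{1+\tau x}=\frac1{2\sqrt\tau}.
\]

We compare the conditional laws at two points $\xi,\xi'$ by the divergence $D_2(P\|P')=\ln\int(dP/dP')\,dP$. It is additive over products and dominates relative entropy in nats. The contribution of $\tilde Y_t^\Lambda$ is $(m_t-m_t')^2/\tau^2$. Since $(\ln\cosh)''\le1$, the contribution of $S_t$ is
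\[
\ln\frac{\cosh(2u_t-u_t')\cosh u_t'}{\cosh^2u_t}\le(u_t-u'_t)^2 .
\]
If $\delta_b$ denotes the total contribution of $J_b$, we obtain
\begin{equation}\label{eq:ren}
\sum_b\delta_b\le K_2|\xi-\xi'|^2,\qquad K_2=\frac{a^2}{\tau^4}+\frac1{\tau^2}+\frac1{4\tau^3}.
\end{equation}

(a) Let $\Phi(\xi)=\sum_b\E[g_b|\xi]$. By Pinsker's inequality and \eqref{eq:ren},
\[
|\Phi(\xi)-\Phi(\xi')|\le\sum_b\sqrt{\delta_b/2}\le\sqrt{TK_2/2}\,|\xi-\xi'|.
\]
Conditional independence and \eqref{eq:conc} give $\Var\sum_bg_b\le T/4+K_1K_2T/2$.

(b) Let $\mathcal A$ be the set of $\xi'$ for which $\PP(\mathcal E_b|\xi')\le\sqrt\epsilon$ for at least $T/2$ indices $b$. The expected number of indices violating this inequality is at most $T\sqrt\epsilon\le T/4$. Hence $\PP(\Xi\in\mathcal A)\ge1/2$. With $\mathcal E=\bigcap_b\mathcal E_b$, conditional independence gives $\PP(\mathcal E|\xi')\le\epsilon^{T/4}$ on $\mathcal A$. By the Cauchy--Schwarz inequality and \eqref{eq:ren},
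\[
\PP(\mathcal E|\xi)^2\le\PP(\mathcal E|\xi')\,e^{K_2|\xi-\xi'|^2}.
\]
Take $r^2=T\ln(1/\epsilon)/(8K_2)$. Then $\PP(\mathcal E|\xi)\le\epsilon^{T/16}$ whenever $\operatorname{dist}(\xi,\mathcal A)<r$. By \eqref{eq:conc}, $\PP(\mathcal E)\le\epsilon^{T/16}+2\epsilon^{T/(8K_1K_2)}$.
\end{IEEEproof}

\begin{corollary}\label{co:aux}
For each $\tau\in(0,1)$, the process $(X,Y^\tau)$ polarizes, with information rate $C_\tau$.
\end{corollary}
\begin{IEEEproof}
By Lemma \ref{le:lim}(a), the bound of Lemma \ref{le:dec}(a) passes to $Y^\tau$. This gives \eqref{eq:var}.
\end{IEEEproof}

\section{Characteristics of $\{Z_l\}$}
\subsection{Recursive and genie-aided bounds}
The noise is again an arbitrary stationary process. Discarding outputs can only increase $Z_l$, but it restores an approximate squaring rule. Fix a set $\mathcal D$ of discarded positions, and let $z_J=Z(U_J|\Pi_J,Y_{J\setminus\mathcal D})$.

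\begin{lemma}\label{le:step}
Let $J$ have level $k\ge1$.

(a) If $B_k=0$, then $z_J\le z_{J'}+z_{J''}$.

(b) If $B_k=1$, then $z_J\le\min(z_{J'},z_{J''})$.

(c) Suppose that $B_k=1$ and that the first $n$ positions of $J''$ lie in $\mathcal D$. If $0<\delta\le1$ and $\alpha(n)\le\delta^4$, then $z_J\le5\max(z_{J'},\delta)\max(z_{J''},\delta)$.
\end{lemma}
\begin{IEEEproof}
(a) Given the observations of both halves, the posterior error probability of $U_{J'}\oplus U_{J''}$ is at most the sum of those of the two bits. The function equal to $2\sqrt{x(1-x)}$ on $[0,1/2]$ and to $1$ afterwards is nondecreasing and concave, hence subadditive. Apply it, take expectations, and remove the extra conditioning from each term.

(b) The observation contains $U_{J'}\oplus U_{J''}$, and given this sum either bit determines the other.

(c) For a pair $(U,O)$ with posterior $p$, and any positive function $\ell$ of $O$,
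\begin{equation}\label{eq:ell}
\E\,\ell^{(-1)^U}=\E[(1-p)\ell+p/\ell]\ge Z(U|O).
\end{equation}
For the left half, let $\ell'$ be $\sqrt{p/(1-p)}$ clipped to $[\delta,1/\delta]$, and put $\xi'=(\ell')^{(-1)^{U_{J'}}}$. Without clipping, $\xi'$ has mean $z_{J'}$, and clipping raises it by at most $\delta$. Define $\ell''$ and $\xi''$ in the same way for the right half. Use \eqref{eq:ell} for $J$ with $\ell=\ell''\cdot(\ell')^{(-1)^{U_{J'}\oplus U_{J''}}}$. By Lemma \ref{le:cov},
\[
z_J\le\E[\xi'\xi'']\le(z_{J'}+\delta)(z_{J''}+\delta)+\alpha(n)/\delta^2 ,
\]
which implies the claim.
\end{IEEEproof}

For the converse, let $\mathcal S\subset[1,L]$ be the $0$-selection that takes the left half at every choice.

\begin{lemma}\label{le:genie}
If $N_1^L$ has density $p$, and $v_t=2aS_t\mathbf 1\{t\in\mathcal S\}$, then
\[
Z_l\ge\E\int\sqrt{p(n)p(n+v)}\,dn .
\]
The same holds with $p$ the conditional density given a variable $R$, provided that $(R,N)$ is independent of $X$.
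\end{lemma}
\begin{IEEEproof}
Reveal $R$ and all transformed bits other than bit $i_l$. By \eqref{eq:rec}, the two remaining input words differ exactly on $\mathcal S$. The right-hand side is the resulting Bhattacharyya parameter.
\end{IEEEproof}

\subsection{Polarization rate}
\begin{theorem}\label{th:gauss}
For every stationary Gaussian noise, the channel polarizes and achieves the memoryless rate \eqref{eq:goal}. If also $\int f^{-1}d\omega<\infty$, then every subchannel satisfies
\begin{equation}\label{eq:gconv}
-\ln Z_l\le\frac{a^2d_l}2\int f^{-1}d\omega ,
\end{equation}
so that $-\ln Z_l=\Theta(d_l)$ a.s.\ on $\cG$.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\textbf{Remark 2:} The first assertion allows unbounded spectral densities, spectral lines and singular continuous components. Both assertions apply to fractional Gaussian noise with Hurst index in $(1/2,1)$, whose spectral density is unbounded but bounded away from zero.

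For non-Gaussian noise the speed of mixing matters. Call $\varphi:\{1,2,\dots\}\to(0,\infty)$ \emph{admissible} if it is nondecreasing and $\varphi(t)\ge c\ln t$ for some $c>0$. Define
\begin{equation}
\Gamma_s=\sum_{j=0}^s\frac{2^j}{\varphi(2^{k_j})},\qquad
\lo_l=\frac{d_l}{\Gamma_{w_l}},\qquad
\up_l=\min_{0\le k\le l}\varphi(2^k)\frac{d_l}{d_k}.
\end{equation}
The minimum is attained at one of the $k_j$, so $d_l/\up_l$ is the largest term of $\Gamma_{w_l}$. Therefore
\begin{equation}\label{eq:gap}
\lo_l\le\up_l\le(l+1)\lo_l .
\end{equation}
To interpret $\up_l$, note that $d_l/d_k$ bursts of length $2^k$ can cover $\mathcal S$, and that each such burst may have probability about $e^{-\varphi(2^k)}$.

\begin{theorem}\label{th:mix}
Let $\varphi$ be admissible.

(a) Suppose that $\alpha(t)\le e^{-\varphi(t)}$ for all large $t$. Then the channel polarizes. For almost every path in $\cG$ there is $\kappa>0$ such that
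\begin{equation}\label{eq:mix}
-\ln Z_l\ge\min\{\kappa d_l,\ \lo_l/128\}\quad\text{for all large }l.
\end{equation}
In particular, $\liminf_l(-\ln Z_l)/\lo_l>0$ a.s.\ on $\cG$.

(b) There is a stationary first-order Markov noise with a transition density such that $\alpha(t)\le e^{-\varphi(t)}$ for all $t\ge1$, and $-\ln Z_l\le K\up_l$ for every $l$ and every subchannel.
\end{theorem}
\begin{IEEEproof}
See Appendices B and C.
\end{IEEEproof}

To state the consequences, let
\[
p_l(x)=\Pr\Big[Z_l\le\exp\big(-2^{(l+x\sqrt l)/2}\big)\Big],\qquad x\in\mathbb R.
\]

\begin{corollary}\label{co:fast}
Suppose that the noise is stationary Gaussian, or that $\alpha(t)\le e^{-ct^\gamma}$ for large $t$ with $\gamma>1/2$. Then \eqref{eq:goal} holds and $\liminf_lp_l(x)\ge CQ(x)$. If also $-\ln Z_l\le Kd_l$ for all subchannels, then $p_l(x)\to CQ(x)$.

For $0<R<C$, $x<Q^{-1}(R/C)$ and all large $l$, some polar code of rate at least $R$, with suitable frozen values, has average SC block error probability at most $\exp(-2^{(l+x\sqrt l)/2})$.
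\end{corollary}

\begin{corollary}\label{co:slow}
Suppose that $\alpha(t)\le e^{-\varphi(t)}$ for large $t$.

(a) If $\varphi(t)=ct^\gamma$ with $\gamma>0$, then $\up_l/\lo_l$ is bounded in probability.

(b) If $\varphi(t)=c\sqrt t$, then $\liminf_lp_l(x)\ge C\max\{0,2Q(x)-1\}$.

(c) If $\varphi(t)=ct^\gamma$ with $0<\gamma<1/2$, then $\lim_{\delta\downarrow0}\liminf_l\Pr[Z_l\le e^{-\delta L^\gamma}]=C$.

(d) If $\varphi(t)=r\ln\max(t,2)$ with $r>0$, then $\Pr[Z_l\le L^{-r/300}]\to C$.

For the noise of Theorem \ref{th:mix}(b), $p_l(x)$ converges to the bound in (b). Every subchannel of that noise has $Z_l\ge e^{-KL^\gamma}$ in case (c), and $Z_l\ge L^{-K}$ for $L\ge2$ in case (d).
\end{corollary}

Both corollaries are proved in Appendix D. We now apply them to the impulsive model considered in \cite{QW}.

\begin{example}[Student noise]
Let $\nu>0$ and $|\rho|<1$. Let $N$ be the stationary Markov chain whose consecutive pairs have density proportional to
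\[
\Big(\nu+\frac{x^2-2\rho xy+y^2}{1-\rho^2}\Big)^{-(\nu+2)/2}.
\]
A scale factor can be absorbed in $a$. Then $-\ln Z_l=\Theta(d_l)$ a.s.\ on $\cG$, and $p_l(x)\to CQ(x)$.
\end{example}
\begin{IEEEproof}
Given $N_0=x$, we have $N_1=\rho x+\sqrt{\nu+x^2}\,\varepsilon$. Here $\varepsilon$ is symmetric, and $\rho+\varepsilon$ has density proportional to $(1-2\rho y+y^2)^{-(\nu+2)/2}$. The substitution $y\mapsto1/y$ shows that $\E|\rho+\varepsilon|^\nu=1$. Hence $\E|\rho+\varepsilon|^{\nu/2}<1$.

Let $V(x)=1+|x|^{\nu/2}$. By dominated convergence, $\E[V(N_1)|N_0=x]/V(x)$ tends to $\E|\rho+\varepsilon|^{\nu/2}$ as $|x|\to\infty$. Thus
\[
\E[V(N_1)|N_0=x]\le\lambda V(x)+K\mathbf 1\{|x|\le K\}
\]
for some $\lambda<1$. The transition density is positive and continuous, so the chain is irreducible and aperiodic, and compact sets are small. Under these conditions the law after $t$ steps from $x$ is within $KV(x)e^{-ct}$ of the stationary law in total variation \cite[Theorem 16.0.1]{MT}. Since $\E V(N_0)<\infty$, the coefficient $\alpha(t)$ decays exponentially.

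The logarithms of the pair density and of the marginal density have bounded gradients. So all partial derivatives of the log-density of $N_1^L$ are bounded, uniformly in $L$. In Lemma \ref{le:genie} this gives $p(n+v)\ge p(n)e^{-Kd_l}$, and hence $-\ln Z_l\le Kd_l$. Corollary \ref{co:fast} completes the proof.
\end{IEEEproof}

\textbf{Remark 3:} Student noise therefore causes no slowdown at this order. A polynomial bound of the form in \cite[Theorem 3]{QW} holds under polynomial mixing, by Corollary \ref{co:slow}(d), and in that class its form cannot be improved. Some assumption on the mixing rate is needed: Appendix C gives a strongly mixing first-order Markov noise with $Z_l\ge1/(4\ln(L+2))$ for every subchannel.

\section{Extensions and Future Directions}
\subsection{General cases}
\subsubsection{Higher memory order}
Theorem \ref{th:mix}(a) assumes no Markov property. It applies to Markov noise of any order and to hidden Markov noise on any state space, whenever the bound on $\alpha$ holds.

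\subsubsection{Non-additive channels}
The proofs of Lemmas \ref{le:cov} and \ref{le:step} and of Theorem \ref{th:mix}(a) use only that $Y_t$ is a fixed measurable function of $(X_t,N_t)$. They remain valid for such channels when $N_t$ takes values in a standard Borel space. This includes fading and erasure channels whose state and noise jointly satisfy the mixing bound.

\subsection{Future research directions}
Our results are asymptotic. We do not bound the gap to $C$ at finite length, the cost of SC decoding, or the speed at which the bad subchannels become useless. The converse in Theorem \ref{th:mix} concerns the worst noise with a given mixing rate, and a particular noise may do better. For general $\varphi$, we do not know whether the factor $l+1$ between our two bounds can be removed. It would also be useful to treat the sum of an arbitrary Gaussian noise and an impulsive noise, where the linear filter spreads the impulses.

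\section{Conclusion}
With uniform binary inputs, stationary additive Gaussian noise always allows the memoryless rate of polarization. Strongly mixing noise with coefficients at most $\exp(-ct^\gamma)$ allows it when $\gamma>1/2$. This threshold is sharp already for first-order Markov noise, and the worst-case order of the exponent has been determined at and below it.

\appendices
\section{Proof of Theorem \ref{th:gauss}}
Fix $\tau$, and let $Z^\tau_l$ be the Bhattacharyya process of $(X,Y^\tau)$. Consider a path with infinitely many ones, with $Z^\tau_l\to0$, and with $\theta_s\le\theta$ infinitely often for some finite $\theta$. By Corollary \ref{co:aux} and Lemma \ref{le:sel}(c), such paths have probability $C_\tau$.

With $c$ as in Lemma \ref{le:dec}, choose $0<\epsilon\le1/16$ so that $2^{\theta+1}\epsilon^{c/4}\le e^{-2}$. Then choose $s$ with $\theta_s\le\theta$ and $Z^\tau_{k_s}\le\epsilon$. This order of choices is possible because $c$ does not depend on the block size. Call the blocks of level $k_s$ \emph{base blocks}.

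Let $l\ge k_s$ and $\Lambda=[1,L]$. We build a randomized estimator of $U_\Lambda$ from $(\Pi_\Lambda,Y_\Lambda)$. By \eqref{eq:rec}, $\Pi_\Lambda$ determines $\Pi_J$ for every block $J\subset\Lambda$. For a base block $J$, the optimal rule for guessing $U_J$ from $(\Pi_J,Y^\tau_J)$ errs with probability at most $\epsilon/2$. Apply this rule to $(\Pi_J,\tilde Y^\Lambda_J)$, and call the result $\hat U_J$. By Lemma \ref{le:lim}(a), $\PP(\hat U_J\ne U_J)\le\epsilon$ for all base blocks except at most $n_0$ near the ends of $\Lambda$, where $n_0$ does not depend on $l$.

Put $y_J=(-1)^{\hat U_J}$ on the base blocks. At each higher level $k$, put
\[
y_J=\begin{cases}\operatorname{sgn}(y_{J'}y_{J''})\min(|y_{J'}|,|y_{J''}|),&B_k=0,\\ y_{J''}+(-1)^{U_{J'}\oplus U_{J''}}y_{J'},&B_k=1.\end{cases}
\]
Estimate $(-1)^{U_\Lambda}$ by the sign of $y_\Lambda$. Consider the margins $M_J=(-1)^{U_J}y_J$. If $B_k=1$, then $M_J=M_{J'}+M_{J''}$. If $B_k=0$, then
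\[
M_J=\operatorname{sgn}(M_{J'}M_{J''})\min(|M_{J'}|,|M_{J''}|)\ge\min(M_{J'},M_{J''}).
\]
An error requires $M_\Lambda\le0$. By Lemma \ref{le:sel}(a), some $k_s$-selection then has wrong guesses on at least half of its $n=d_l/2^s$ blocks. Once $n\ge4n_0$, at least $n/4$ of these blocks are not exceptional. Sum over the selections and their subsets, using Lemmas \ref{le:sel}(b) and \ref{le:dec}(b):
\[
P_e\le2^{\theta n}\,2^n\cdot3\epsilon^{cn/4}\le3e^{-2n}.
\]
By \eqref{eq:Z}, $Z_l\le4\exp(-d_l/2^s)$ for all large $l$.

The event $\cG'=\{\liminf_l(-\ln Z_l)/d_l>0\}$ thus has probability at least $C_\tau$ for every $\tau$. Lemma \ref{le:lim}(b) gives $\Pr(\cG')\ge C$. On $\cG'$ we have $I_\infty=1$ a.s., while $\E_BI_\infty=C$ by Lemma \ref{le:weak}. Hence $\Pr(\cG')=C$, and $I_\infty=0$ a.s.\ outside $\cG'$. This proves polarization and \eqref{eq:goal}.

Now assume that $\beta=\int f^{-1}d\omega<\infty$. For $u\in\mathbb R^L$ put $\hat u=\sum_tu_te_t$. By the Cauchy--Schwarz inequality,
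\[
u_t^2\le\Big(\int|\hat u|\,d\omega\Big)^2\le\beta\int|\hat u|^2f\,d\omega\le\beta\,u^{\top}\Sigma_\Lambda u .
\]
So $\Sigma_\Lambda$ is invertible and $(\Sigma_\Lambda^{-1})_{tt}\le\beta$. The integral in Lemma \ref{le:genie} equals $\exp(-v^\top\Sigma_\Lambda^{-1}v/8)$. The signs in $v$ are independent and uniform, so $\E[v^\top\Sigma_\Lambda^{-1}v]\le4a^2\beta d_l$. Jensen's inequality gives \eqref{eq:gconv}.

\section{Proof of Theorem \ref{th:mix}(a)}
Polarization follows from Lemma \ref{le:cov}. Fix a path with infinitely many ones, and write $x_l=-\ln Z_l$ and $\varphi_s=\varphi(2^{k_s})$. We first carry a bound from one level to a later one.

\begin{lemma}\label{le:prop}
Let $l\ge k_p$ and $w=w_l$, and assume that $\alpha(t)\le e^{-\varphi(t)}$ for $t\ge2^{k_p}$. If $\lambda>0$ satisfies
\begin{equation}\label{eq:hyp}
8\theta_p\le\lambda2^p\le x_{k_p}/4,\qquad\lambda\Gamma_w\le1/32,
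\end{equation}
then $x_l\ge\lambda d_l/4$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the gaps.} For $p+3\le r\le w$, let $s(r)$ be the least $s\ge p$ with $\varphi_s\ge2\lambda2^r$. Since $\varphi_{r-1}\ge2^{r-1}/\Gamma_w\ge16\lambda2^r$, we have $s(r)\le r-1$. In each block of level $k_r$, discard the outputs in the first $2^{k_{s(r)}}$ positions of the right half. Each gap is a block of level $k_{s(r)}$.

We claim that
\begin{equation}\label{eq:loss}
\sum_{r=p+3}^w2^{s(r)-r}\le\frac12 .
\end{equation}
The terms with $s(r)=p$ sum to at most $1/4$. If $s(r)=s>p$, then $2^{-r}<2\lambda/\varphi_{s-1}$ by minimality. The terms with this value of $s$ therefore sum to at most $8\lambda2^{s-1}/\varphi_{s-1}$. Summing over $s$ gives at most $8\lambda\Gamma_w\le1/4$, which proves \eqref{eq:loss}.

\emph{Step 2: the remaining weight.} For a block $J$ of level $k_p$, let $n_J=0$ if it is discarded and $n_J=2^p$ otherwise. Extend $n_J$ to higher levels as in Lemma \ref{le:sel}(a). Then $n_J\le d_k$ at level $k$. A $k_p$-selection meets $d_l/2^r$ blocks of level $k_r$, and it has at most $2^{s(r)-p}$ members in the gap of each. By \eqref{eq:loss}, $n_{[1,L]}\ge d_l/2$.

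\emph{Step 3: the recursion.} Let $m_k=4$ if $w_k=p$, $m_k=2$ if $w_k=p+1$, and $m_k=1$ if $w_k\ge p+2$. Let $c_{k_p}=0$ and $c_k=2^{B_k}c_{k-1}+2$. We show by induction that each block of level $k\in[k_p,l]$ satisfies
\begin{equation}\label{eq:ind}
-\ln z_J\ge m_k\lambda n_J-c_k .
\end{equation}
At level $k_p$ this follows from \eqref{eq:hyp}, stationarity and $z_J\le1$. For $k>k_p$, write $x'=-\ln z_{J'}$ and $x''=-\ln z_{J''}$. There are three cases.
\begin{itemize}
\item If $B_k=0$, Lemma \ref{le:step}(a) gives $-\ln z_J\ge\min(x',x'')-\ln2$.
\item If $k=k_{p+1}$ or $k=k_{p+2}$, Lemma \ref{le:step}(b) gives $-\ln z_J\ge(x'+x'')/2$, and $m_k=m_{k-1}/2$.
\item If $k=k_r$ with $r\ge p+3$, use Lemma \ref{le:step}(c) with $\delta=e^{-\varphi_{s(r)}/4}$:
\[
-\ln z_J\ge\min(x',\varphi_{s(r)}/4)+\min(x'',\varphi_{s(r)}/4)-\ln5 .
\]
Here $\varphi_{s(r)}/4\ge\lambda2^{r-1}\ge\lambda\max(n_{J'},n_{J''})$. So the right-hand side is at least $\lambda n_J-2c_{k-1}-2$.
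\end{itemize}
In each case \eqref{eq:ind} follows. Finally,
\[
c_l=2\sum_{k=k_p+1}^l\frac{d_l}{d_k}\le\frac{2\theta_pd_l}{2^p}\le\frac{\lambda d_l}4 .
\]
Since $Z_l\le z_{[1,L]}$, we obtain $x_l\ge\lambda d_l/2-\lambda d_l/4$.
\end{IEEEproof}

When $\Gamma_s$ is unbounded, \eqref{eq:hyp} cannot hold for all $l$ with one value of $p$. We therefore apply the lemma repeatedly.

Admissibility and $k_s\ge s$ give $\varphi_s\ge c(s+1)$, so $\Gamma_{p+1}=O(2^p/p)$. By Lemma \ref{le:sel}(c), $\theta_p\Gamma_{p+1}/2^p\to0$ a.s. On $\cG$ we also have $x_{k_p}\to\infty$, while $\liminf_p\theta_p<\infty$ a.s. For almost every path in $\cG$ we can thus choose $q$ such that the mixing bound holds for $t\ge2^{k_q}$ and
\begin{equation}\label{eq:q}
x_{k_q}\ge512\,\theta_q,\qquad\theta_p\Gamma_{p+1}\le2^{p-12}\quad\text{for all }p\ge q.
\end{equation}
Put
\[
\lambda_*=128\,\theta_q2^{-q},\qquad\lambda_s=\min\{\lambda_*,1/(32\Gamma_s)\}.
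\]
The sequence $\lambda_s$ is nonincreasing, and $\lambda_q=\lambda_*$ by \eqref{eq:q}. We prove by strong induction on $l\ge k_q$ that
\begin{equation}\label{eq:final}
x_l\ge\lambda_wd_l/4,\qquad w=w_l .
\end{equation}
It suffices to find $p\in[q,w]$ for which \eqref{eq:hyp} holds with $\lambda=\lambda_w$. The condition $\lambda_w\Gamma_w\le1/32$ holds by definition.

If $\lambda_w\ge\lambda_*/16$, take $p=q$. Then $8\theta_q\le\lambda_w2^q\le128\theta_q\le x_{k_q}/4$. This case includes $l=k_q$.

Otherwise, let $p\ge q$ be the largest index with $\lambda_p\ge16\lambda_w$. Then $p<w$, so the induction hypothesis gives $x_{k_p}\ge\lambda_p2^p/4\ge4\lambda_w2^p$. Also $\lambda_{p+1}<16\lambda_w<\lambda_*$, so $\lambda_{p+1}=1/(32\Gamma_{p+1})$. By \eqref{eq:q},
\[
\lambda_w2^p>\frac{2^p}{512\,\Gamma_{p+1}}\ge8\theta_p .
\]
This proves \eqref{eq:final}, which is \eqref{eq:mix} with $\kappa=\lambda_*/4$. The last assertion of part (a) follows from $\lo_l\le\varphi(1)d_l$.

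\section{Proof of Theorem \ref{th:mix}(b) and Remark 3}
Let $1>q_1\ge q_2\ge\dots>0$ be summable. Let $M_t$ be independent nonnegative integer variables with $\PP(M_t\ge j)=q_j$ for $j\ge1$. Let $\Omega_t$ be independent, uniform on $[1,2)$, and independent of $M$. Put
\[
R_t=\sup_{s\ge0}(M_{t-s}-s),\qquad N_t=a\,2^{R_t+2}\,\Omega_t .
\]
The supremum is finite with probability one by the Borel--Cantelli lemma. We have $R_t=\max(R_{t-1}-1,M_t)$, and $N_t$ determines $R_t$. So $N$ is a stationary first-order Markov chain with a transition density. It describes impulses whose envelope halves at each step.

Define $N'_u$ for $u\ge1$ in the same way, but using only $M_1,\dots,M_u$ in the supremum. The process $N'$ is independent of $(N_u)_{u\le0}$. If $R_0\le t$, then $N'_u=N_u$ for all $u\ge t$. Hence
\begin{equation}\label{eq:al}
\alpha(t)\le\PP(R_0>t)\le\sum_{j>t}q_j .
\end{equation}

Given $R$, the $N_t$ are independent and uniform on intervals of length $a2^{R_t+2}$. Lemma \ref{le:genie} gives
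\[
Z_l\ge\E\prod_{t\in\mathcal S}\big(1-2^{-R_t-1}\big).
\]
Suppose that $R\ge2^k$ at the first position of a block of level $k$. Then $\sum2^{-R_t-1}\le1/2$ over that block, so its factors have product at least $1/2$. The set $\mathcal S$ meets $d_l/d_k$ blocks of level $k$. Requiring $M_t\ge2^k$ at the first position of each gives
\[
Z_l\ge\big(q_{2^k}/2\big)^{d_l/d_k},\qquad0\le k\le l .
\]
Choose $q_j=e^{-\varphi(j)}/(j(j+1))$. Then \eqref{eq:al} gives $\alpha(t)\le e^{-\varphi(t)}$. Admissibility gives $-\ln(q_j/2)\le K\varphi(j)$. Minimizing over $k$ proves part (b).

For Remark 3, choose $q_j=1/\ln(j+2)-1/\ln(j+3)$ instead. Then $\alpha(t)\to0$ by \eqref{eq:al}, and the same block estimate with $k=l$ gives
\[
Z_l\ge\frac12\PP(R_1\ge L)\ge\frac12\Big(1-e^{-\sum_{j\ge L}q_j}\Big)\ge\frac1{4\ln(L+2)} .
\]

\section{Proof of Corollaries \ref{co:fast} and \ref{co:slow}}
Let $T_l=\max_{0\le k\le l}\sum_{j=k+1}^l(1-2B_j)$, and let $\mathcal N$ be standard normal. The central limit theorem and the reflection principle give the weak limits
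\begin{equation}\label{eq:clt}
(2w_l-l)/\sqrt l\Rightarrow\mathcal N,\qquad T_l/\sqrt l\Rightarrow|\mathcal N| .
\end{equation}
Changing a fixed number of initial bits changes either statistic by $O(1/\sqrt l)$. The event $\cG$ can be approximated in probability by events that depend on finitely many bits. So both statistics are asymptotically independent of $\cG$. Outside $\cG$ we have $Z_l\to1$ a.s., and these paths contribute nothing to the limits below.

\emph{Corollary \ref{co:fast}.} Let $\varphi(t)=ct^\gamma$ and $\sigma_k=w_k-\gamma k$. If $\gamma>1/2$, then $\sup_s\Gamma_s\le c^{-1}\sum_k2^{\sigma_k}<\infty$ a.s. Thus \eqref{eq:goal} follows from Theorem \ref{th:mix}(a). In the Gaussian case it is Theorem \ref{th:gauss}. Hence $\log(-\ln Z_l)\ge w_l-O(1)$ a.s.\ on $\cG$. If $-\ln Z_l\le Kd_l$, then also $\log(-\ln Z_l)\le w_l+O(1)$. The claims on $p_l$ follow from \eqref{eq:clt}.

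For the coding statement, take $x<x'<Q^{-1}(R/C)$. For large $l$, at least $RL$ subchannels are counted by $p_l(x')$; use them as the information set. Draw the frozen values uniformly. The union bound over the first wrong decision and \eqref{eq:Z} bound the error probability by $L\exp(-2^{(l+x'\sqrt l)/2})$. This is below the stated bound for large $l$, and some fixed frozen values do at least as well.

\emph{Corollary \ref{co:slow}(a).} We have
\[
\up_l/\lo_l\le\sum_{k=0}^l2^{\sigma_k-\max_{j\le l}\sigma_j}.
\]
For $\gamma>1/2$ this is at most $\sum_k2^{\sigma_k}<\infty$. For $\gamma<1/2$ it is at most $\sum_{k\le l}2^{\sigma_k-\sigma_l}$. That sum has the law of a partial sum of the a.s.\ convergent series $\sum_k2^{-\sigma_k}$.

For $\gamma=1/2$, the $k$-th term equals $2^{-\max(T',T'')/2}\le2^{-(T'+T'')/4}$. Here $T'$ and $T''$ are the maxima of independent simple random walks with $k$ and $l-k$ steps. By reflection, the maximum of an $n$-step walk takes each value with probability $O((n+1)^{-1/2})$. The term therefore has mean $O\big(((k+1)(l-k+1))^{-1/2}\big)$, and the sum of these means is bounded in $l$.

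\emph{Part (b).} Here $\log\up_l=(l-T_l)/2+\log c$. By \eqref{eq:gap}, $\log\lo_l$ differs from this by $O(\log l)$. Theorem \ref{th:mix}(a) and \eqref{eq:clt} give
\[
\liminf_lp_l(x)\ge C\,\PP(|\mathcal N|\le-x)=C\max\{0,2Q(x)-1\}.
\]
For the noise of Theorem \ref{th:mix}(b), the bound $-\ln Z_l\le K\up_l$ gives the matching upper limit.

\emph{Part (c).} We have $cL^\gamma/\lo_l\le\sum_{k\le l}2^{\sigma_k-\sigma_l}$, which was shown above to be bounded in probability. Apply Theorem \ref{th:mix}(a).

\emph{Part (d).} Almost surely, $k_s/s\to2$ and $w_l/l\to1/2$. Hence
\[
\frac1{\lo_l}=\sum_{s\le w_l}\frac{2^{s-w_l}}{\varphi(2^{k_s})}=\frac{2+o(1)}{r\ln L}.
\]
Since $d_l/\ln L\to\infty$ a.s., \eqref{eq:mix} gives $-\ln Z_l\ge(r/256-o(1))\ln L$ a.s.\ on $\cG$.

The remaining lower bounds on $Z_l$ follow from Theorem \ref{th:mix}(b) and $\up_l\le\varphi(L)$.

\end{document}
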